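\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\emp}{\widehat{\mathrm{err}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{The Realizable Learning Curve Determines\\ the Agnostic Sample Complexity of Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

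\begin{document}
\maketitle

\begin{abstract}
Hopkins, Kane, Lovett, and Mahajan proved that, under any family of marginal distributions, a realizable learner with sample complexity $n(\cdot)$ yields an agnostic learner using about $n(\eps/2)/\eps^2$ examples. Together with the trivial lower bound $n(\eps)$, this leaves the agnostic sample complexity undetermined by a factor of about $\eps^{-2}$.

We close this gap for every class and every family of marginals over a fixed finite label space. Up to a factor $O(\log^3(1/\eps))$ and a factor two in the accuracy, the agnostic sample complexity is $\sup_{\rho\ge\eps}(\rho/\eps)^2n(\rho)$, where unlabeled examples used by the realizable learner are counted separately at unit cost. The factor $\log^3(1/\eps)$ is optimal. Both directions are blackbox reductions. The lower bound turns any agnostic learner into a realizable learner with quadratically fewer labels, by a vote with signed weights.

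We also determine exactly which loss functions on a finite label space make realizable and agnostic learnability equivalent, and the best approximation factor for all the others.
\end{abstract}

\section{Introduction}

A realizable learner for a class $H$ receives examples labeled by an unknown $h\in H$ and must approximate $h$. An agnostic learner receives arbitrary labels and must compete with the best member of $H$. For binary classification under arbitrary marginals, the relation between these tasks is well understood. A class of VC dimension $d$ needs $\Theta(d/\eps)$ examples for the first and $\Theta(d/\eps^2)$ for the second \cite{BEHW,Han,Tal}.

Much less is known when the marginal is promised to lie in a given family $\D$. In this \emph{distribution-family model}, learning requires neither finite VC dimension nor uniform convergence \cite{BI}, and bounded metric entropy does not suffice \cite{DKRZ}. Hopkins, Kane, Lovett, and Mahajan (HKLM) \cite{HKLM} showed that the two tasks remain equivalent. They run a realizable learner on every labeling of an unlabeled sample, and then minimize empirical error over its outputs. For binary labels, realizable sample complexity $n(\eps,\delta)$ gives agnostic sample complexity
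\begin{equation}\label{eq:hklm}
O\left(\frac{n(\eps/2,\delta/2)+\log(1/\delta)}{\eps^2}\right).
\end{equation}
To our knowledge this is still the best blackbox bound for arbitrary families, and the only general converse is that agnostic learning is at least as hard as realizable learning. If $n(\eps)\approx\eps^{-3}$, for instance, these bounds allow anything from $\eps^{-3}$ to $\eps^{-5}$. So we ask: \emph{does the realizable learning curve of a class determine how many examples are needed to learn it agnostically?}

We show that it does. Let $n_u(\rho)$ be the number of labeled examples needed for expected error $\rho$ in the realizable setting, given $u$ extra unlabeled examples, and put
\begin{equation}\label{eq:M}
M(\eps)=\inf_{u\in\{0,1,2,\dots\}}\Big\{u+\sup_{\eps\le\rho\le1}(\rho/\eps)^2\,n_u(\rho)\Big\}.
\end{equation}
If the marginal is known, unlabeled examples are useless and $M(\eps)=\sup_{\rho\ge\eps}(\rho/\eps)^2n_0(\rho)$.

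\begin{theorem}[Informal Theorem \ref{thm:main}]
For every binary class and every family of marginals, the number $m(\eps)$ of examples needed for expected excess error $\eps$ in the agnostic setting satisfies
\[
\Omega\big(M(\eps)\big)\le m(\eps)\le O\big(\log^3(1/\eps)\,M(\eps/2)\big).
\]
The factor $\log^3(1/\eps)$ cannot be reduced.
\end{theorem}

The upper bound has a finer form, which also holds with high probability and is optimal for every learning curve that decays no faster than $1/n$. For a binary class with $n_0(\rho)\le d\rho^{-\beta}$, it gives the following. Each entry in the last row is tight when $d,\beta\ge1$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\beta<2$ & $\beta=2$ & $\beta>2$\\ \hline
Bound \eqref{eq:hklm} & $d/\eps^{\beta+2}$ & $d/\eps^4$ & $d/\eps^{\beta+2}$\\
This work & $d/\eps^2$ & $d\log^3(1/\eps)/\eps^2$ & $d\log(1/\eps)/\eps^\beta$
\end{tabular}
\end{center}

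The lower bound has to hold for each individual class, so we cannot design a hard instance for it. We use a reduction in the opposite direction to that of HKLM. It converts an agnostic learner with $m$ examples and excess error $\eps$ into a realizable learner with error $\rho$ and only $O((\eps/\rho)^2m)$ labels. Here it is for a label space $Y$ of size $K$.

\begin{algorithm}[\textsc{SignedVote}]\label{alg:vote}
\textbf{Input:} a learner $\B$ on $m$ examples, and $\gamma>0$ with $p=(K-1)\gamma^2<1$.
\begin{enumerate}
\item Put each $i\in[m]$ in a set $I$ independently with probability $p$, conditioned on $|I|\le2pm$. Draw a labeled example $(x_i,v_i)$ for each $i\in I$. For each $i\notin I$, draw an unlabeled $x_i$ and set $v_i={?}$.
\item For every $y\in Y^m$, run $\B$ on $((x_i,y_i))_{i\le m}$, always with the same random bits, to get a predictor $b_y$.
\item \textbf{Return} $x\mapsto\arg\max_{a\in Y}\sum_{y:\,b_y(x)=a}\prod_{i=1}^m w(v_i,y_i)$, where
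\[
w({?},a)=\frac1K,\qquad w(v,a)=\frac1K+\frac\gamma p\Big(\one\{a=v\}-\frac1K\Big)\quad(v\in Y).
\]
\end{enumerate}
\end{algorithm}

The analysis only needs $\B$ to succeed under uniformly random label noise. As a result, for every class and family, arbitrary label noise is no harder than random label noise, up to the factors in the theorem (Corollary \ref{cor:rcn}). Like the reduction of HKLM, both of our reductions take exponential time, and our results concern sample complexity only.

\subsection{Proof Overview}

For the lower bound, take binary labels and suppose that each is correct with probability $(1+\gamma)/2$. Excess error $\eps$ then means distance $\eps/\gamma$ from the target. We cannot generate $m$ such labels from $\gamma^2m$ clean ones. We can, however, match their first two moments, and this is enough to reproduce the mean squared error of any prediction rule. The price is that some of the weights in Algorithm \ref{alg:vote} are negative.

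For the upper bound, we run the realizable learner at all accuracies $1/2,1/4,\dots$ on nested unlabeled samples. Each labeling produces a chain of predictors. Along the chain of a fixed $h\in H$, consecutive predictors are close, and each predicts most of the labels given to the next. The differences along this chain therefore have small variance and short descriptions. A penalized empirical risk minimizer competes with this one chain, whatever the others look like.

\subsection{Beyond Classification Loss}

HKLM prove their equivalence for losses on a finite label space that satisfy the identity of indiscernibles, meaning $\ell(a,y)=0$ exactly when $a=y$. They also give a loss for which it fails. Our upper bound applies to all the finite-label losses covered by their theorem. In addition, we replace their sufficient condition by an exact one.

\begin{theorem}[Informal Theorem \ref{thm:loss}]
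For each loss $\ell$ on a finite label space, an explicit linear program gives the least $c(\ell)\ge1$ such that every realizably learnable class can be learned to risk $c(\ell)\cdot\OPT+\eps$.
\end{theorem}

\section{Distribution Family Classification}

Let $X$ be an instance space, $Y$ a set of $K\ge2$ labels, $H\subseteq Y^X$, and $\D$ a family of distributions on $X$. Write $\dist_D(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)]$. For a distribution $P$ on $X\times Y$, write $\err_P(g)=\Pr_{(x,y)\sim P}[g(x)\ne y]$ and $\OPT=\inf_{h\in H}\err_P(h)$.

\begin{definition}[Sample complexities]
The realizable complexity $n_u(\rho)$ is the least $n$ for which some learner has the following guarantee. For all $D\in\D$ and $h\in H$, given $n$ examples from $D$ labeled by $h$ and $u$ unlabeled examples from $D$, it outputs $g$ with $\E\,\dist_D(g,h)\le\rho$.

The agnostic complexity $m(\eps)$ is the least $m$ for which some learner, given $m$ examples from any $P$ with marginal $P_X\in\D$, outputs $g$ with $\E\,\err_P(g)\le\OPT+\eps$. Either quantity is $\infty$ if no such learner exists.
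\end{definition}

\begin{theorem}[Realizable $\leftrightarrow$ Agnostic]\label{thm:main}
There is a universal constant $C$ such that, for every $(\D,X,H)$ and every $0<\eps\le1/2$, the quantity $M$ in \eqref{eq:M} satisfies
\[
\frac{M(\eps)}{129(K-1)}\ \le\ m(\eps)\ \le\ C\log^2(1/\eps)\log(K/\eps)\,M(\eps/2).
\]
\end{theorem}

We first explain the lower bound for $Y=\{-1,1\}$, where the key step is an identity. Fix the points $x_1,\dots,x_m$, a test point $x$, and the random bits of $\B$. The prediction $f(y)=b_y(x)$ is a function on $\{-1,1\}^m$, so it extends to a multilinear polynomial on $\mathbb R^m$. Let $z_i=h(x_i)$, and compare two random vectors with independent coordinates:
\[
y_i=\begin{cases}z_i&\text{with probability }(1+\gamma)/2,\\-z_i&\text{otherwise,}\end{cases}
\qquad
\tilde y_i=\begin{cases}z_i/\gamma&\text{with probability }\gamma^2,\\0&\text{otherwise.}\end{cases}
\]
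Both $y_i$ and $\tilde y_i$ have mean $\gamma z_i$ and second moment $1$. The polynomial $(f-h(x))^2$ has degree at most two in each variable, so
\[
\Pr[\operatorname{sign}f(\tilde y)\ne h(x)]\le\E(f(\tilde y)-h(x))^2=\E(f(y)-h(x))^2=4\Pr[f(y)\ne h(x)].
\]
Computing $\tilde y$ takes only $\gamma^2m$ labels on average. Apart from the conditioning in Step 1, $\operatorname{sign}f(\tilde y)$ is the prediction of Algorithm \ref{alg:vote}.

Section \ref{sec:core} proves this reduction for general $K$ (Theorem \ref{thm:converse}), along with the reduction in the other direction (Theorem \ref{thm:forward}). Together they give the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $m=m(\eps)$ is finite. Theorem \ref{thm:converse} gives $(\rho/\eps)^2n_m(\rho)\le128(K-1)m$ for all $\rho\in[\eps,1]$. Taking $u=m$ in \eqref{eq:M} proves the lower bound.

For the upper bound, fix $u$ such that $S=\sup_{\eps/2\le\rho\le1}(2\rho/\eps)^2n_u(\rho)$ is finite. In the notation of Theorem \ref{thm:forward}(a), we have $n_J\le S$ and $\rho_j^2n_j\le\eps^2S/4$ for each $j$. Hence $\Gamma^2/\eps^2\le J^2\lambda_JS/4$. Unlabeled examples can be obtained by discarding labels, so $m(\eps)\le u+O(J^2\lambda_JS)$. Now use $J=O(\log(1/\eps))$ and $\lambda_J=O(\log(K/\eps))$, and take the infimum over $u$.
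\end{proof}

\section{Related Work}

\subsection{Reductions and Agnostic Sample Complexity}

The closest work is \cite{HKLM}. We take from it the idea of running a learner on every labeling, and the observation that the resulting cover need only be good for one fixed hypothesis. HKLM also give a version of \eqref{eq:hklm} in terms of the growth function of $H$, which uses information beyond the learning curve. Hanneke, Meng, and Shaeiri \cite{HMS} give a reduction for multiclass PAC learning with unbounded label spaces. Sharp agnostic bounds have recently been obtained for binary classes at each noise level \cite{MQZ}, for multiclass learning up to logarithms \cite{Pab}, and for partial classes \cite{Zou}. These bounds are distribution-free and are stated through combinatorial dimensions.

For a single known marginal, Benedek and Itai \cite{BI} relate sample complexity to metric entropy, and sharper entropy methods such as \cite{YB} are available. That route is closed for general families, where entropy does not even determine learnability \cite{DKRZ}.

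\subsection{Chaining and Channel Comparison}

Chaining goes back to Dudley \cite{Dud}. It gives the optimal agnostic rate for VC classes \cite{Tal}, and Zou \cite{Zou} applies it to approximate disambiguations of partial classes. Describing a labeling by the mistakes of a realizable learner is the idea behind the agnostic online learner of Ben-David, P\'al, and Shalev-Shwartz \cite{BPS}. Our upper bound combines these ideas with the covers of HKLM.

Our lower bound is inspired by the fact that an erasure channel is \emph{less noisy} than a suitable symmetric channel, in the sense of K\"orner and Marton \cite{KM}. This order tensorizes and can be expressed through $\chi^2$-divergence \cite{PW17,MP}. Such comparisons have been used to prove impossibility results for Bayesian reconstruction on graphs \cite{AB,PW20}. Lemma \ref{lem:contract} is an explicit operator form of the comparison. It needs no prior, and so yields a blackbox transformation of learners. For distribution-free learning of VC classes, the quadratic cost of random noise is classical \cite{Sim}, and Gentile and Helmbold \cite{GH} showed that noise can cost a further logarithm.

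\subsection{General Loss Functions}

Raman, Subedi, and Tewari \cite{RST} use realizable-to-agnostic reductions to study multioutput losses satisfying the identity of indiscernibles. Trauger, Trauger, and Tewari \cite{TTT} characterize distribution-free learnability for $\{0,1\}$-valued losses without that property. Theorem \ref{thm:loss} instead classifies the losses for which the equivalence holds for all classes.

\subsection*{Paper Organization}

Section \ref{sec:prelim} fixes conventions. Section \ref{sec:core} proves the two reductions. Section \ref{sec:tight} shows that they are tight, and Section \ref{sec:loss} treats general losses.

\section{Preliminaries}\label{sec:prelim}

Learners may be randomized and improper. They return some predictor on every input, realizable or not, and their predictions are jointly measurable in the input, the random bits, and the test point. Implicit constants are universal unless stated otherwise.

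A \emph{loss} is a function $\ell:Y\times Y\to[0,1]$ with $\ell(y,y)=0$. When a loss is specified, $\err_P(g)$ means $\E_P\,\ell(g(x),y)$, and $\OPT$ is defined accordingly. Note that
\begin{equation}\label{eq:triangle}
\err_P(g)\le\err_P(h)+\dist_{P_X}(g,h).
\end{equation}

A realizable \emph{PAC learner} with sample complexity $n(\rho,\delta)$ achieves $\dist_D(g,h)\le\rho$ with probability at least $1-\delta$. Without loss of generality $n$ is nonincreasing in both arguments. Agnostic PAC learners are defined in the same way. An $(\eps,\delta)$ PAC guarantee implies expected excess error at most $\eps+\delta$, so our lower bounds also apply to PAC learners with $\delta\le\eps$, at accuracy $2\eps$.

We use two standard exponential moment bounds.

\begin{lemma}\label{lem:mgf}
Let $Q\in\{0,1\}$ and $W$ be random variables with $|W|\le Q$, and let $0<t\le1/2$. Then
\[
\E\,e^{t(\E W-W)-t^2Q}\le1
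\qquad\text{and}\qquad
\E\,e^{t(W-\E W)+t^2Q}\le e^{(13/4)t^2\E Q}.
\]
\end{lemma}
\begin{proof}
Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $e^{-tW-t^2Q}\le1-tW$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $|tW+t^2Q|\le\frac32tQ$, we have $e^{tW+t^2Q}\le1+tW+\frac{13}4t^2Q$. Take expectations and use $1+x\le e^x$.
\end{proof}

\section{The Core Reductions: Finite Label Classes}\label{sec:core}

\subsection{Signed Voting: From Agnostic to Realizable Learners}

For $z\in Y$ and $\gamma\in(0,1]$, let $N_z$ be the law of a label that equals $z$ with probability $\gamma$ and is otherwise uniform on $Y$. Call $P$ \emph{$\gamma$-noisy} if it is the law of $(x,y)$ with $x\sim D$ and $y\sim N_{h(x)}$, for some $D\in\D$ and $h\in H$. Under classification loss, every predictor $g$ then satisfies
\begin{equation}\label{eq:excess}
\err_P(g)-\OPT=\gamma\,\dist_D(g,h).
\end{equation}

Suppose $p=(K-1)\gamma^2<1$. Let $R_z$ be the law that gives $z$ with probability $p$ and ${?}$ otherwise. For $z\in Y^m$, let $N_z$ and $R_z$ denote the product laws. With the weights of Algorithm \ref{alg:vote}, define for $f:Y^m\to\mathbb R$
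\[
(U_mf)(v)=\sum_{y\in Y^m}f(y)\prod_{i=1}^mw(v_i,y_i),\qquad v\in(Y\cup\{?\})^m.
\]
The point of the next lemma is that one operator works for every $z$.

\begin{lemma}[Core Lemma: Erasures Simulate Noise in Mean Square]\label{lem:contract}
The operator $U_m$ fixes constant functions. For every $z\in Y^m$ and $f:Y^m\to\mathbb R$,
\[
\E_{v\sim R_z}\big[(U_mf)(v)^2\big]\le\E_{y\sim N_z}\big[f(y)^2\big].
\]
\end{lemma}
\begin{proof}
Constants are fixed because $\sum_aw(v,a)=1$ for every $v$.

Take $m=1$. Let $\bar f$ and $V$ be the mean and variance of $f$ under the uniform law, and let $a=f(z)-\bar f$. Then $(U_1f)({?})=\bar f$ and $(U_1f)(z)=\bar f+(\gamma/p)a$. Since $\gamma^2/p=1/(K-1)$,
\[
\E_{R_z}(U_1f)^2=\bar f^2+2\gamma\bar fa+\frac{a^2}{K-1},
\qquad
\E_{N_z}f^2=\bar f^2+2\gamma\bar fa+\gamma a^2+(1-\gamma)V.
\]
The other $K-1$ values of $f-\bar f$ sum to $-a$. By Cauchy--Schwarz, $V\ge\frac1K\big(a^2+\frac{a^2}{K-1}\big)=\frac{a^2}{K-1}$. Also $a^2\ge a^2/(K-1)$. This proves the case $m=1$.

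In general, $U_m$ applies $U_1$ to each coordinate in turn. At step $i$, fix all other coordinates, use the case $m=1$, and average over the fixed coordinates. This changes the law of coordinate $i$ from $N_{z_i}$ to $R_{z_i}$ without increasing the second moment.
\end{proof}

\begin{theorem}[Agnostic $\to$ Realizable]\label{thm:converse}
Suppose that for each $\gamma\in(0,1]$, some learner on $m$ examples has expected excess classification error at most $\eps$ on all $\gamma$-noisy distributions. Then
\[
n_m(\rho)\le128(K-1)\,(\eps/\rho)^2\,m\qquad\text{for all }\rho\in[\eps,1].
\]
\end{theorem}
\begin{proof}
Set $\gamma=8\eps/\rho$ and $p=(K-1)\gamma^2$, so that the claimed bound is $2pm$. If $p\ge1$, the learner for $1$-noisy distributions is already a realizable learner with error at most $\eps\le\rho$. So assume $p<1$, and run Algorithm \ref{alg:vote} with the learner $\B$ for $\gamma$. It uses at most $2pm$ labeled and $m$ unlabeled examples.

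Fix $D$ and $h$. We first analyze the algorithm without the conditioning in Step 1. Fix $x_1,\dots,x_m$, the bits of $\B$, and a test point $x$, and put $z_i=h(x_i)$. Then $v\sim R_z$. For $a\in Y$ let
\[
f_a(y)=\one\{b_y(x)=a\}-\one\{h(x)=a\},
\]
so that $\sum_af_a(y)^2=2\cdot\one\{b_y(x)\ne h(x)\}$.

The vote for $a$ in Step 3 equals $(U_mf_a)(v)+\one\{h(x)=a\}$. If the output $g$ predicts some $a\ne h(x)$, then $(U_mf_a)(v)-(U_mf_{h(x)})(v)\ge1$, and the squares of these two numbers sum to at least $1/2$. By Lemma \ref{lem:contract},
\[
\Pr_{v\sim R_z}[g(x)\ne h(x)]\le2\sum_a\E_{R_z}(U_mf_a)^2\le2\sum_a\E_{N_z}f_a^2=4\Pr_{y\sim N_z}[b_y(x)\ne h(x)].
\]
Now average over everything that was fixed. On the right, $\B$ receives an i.i.d.\ sample from a $\gamma$-noisy distribution. So \eqref{eq:excess} gives $\E\,\dist_D(g,h)\le4\eps/\gamma$.

Finally, $\Pr[|I|\le2pm]\ge1/2$ by Markov's inequality. Conditioning on this event at most doubles the expected distance, which is then at most $8\eps/\gamma=\rho$.
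\end{proof}

\subsection{Chained Covers: From Realizable to Agnostic Learners}

Fix $0<\eps\le1/2$, and put
\[
\rho_j=2^{-j},\qquad\lambda_j=\ln(K2^j),\qquad J=\lceil\log_2(2/\eps)\rceil.
\]
Thus $\rho_J\le\eps/2<\rho_{J-1}$, and $\lambda_j>1$ for $j\ge1$.

\begin{theorem}[Realizable $\to$ Agnostic]\label{thm:forward}
Let $\ell$ be any loss. In each case below, let $\Gamma=\sum_{j=1}^J\rho_j\sqrt{n_j\lambda_j}$.
\begin{enumerate}
\item[(a)] Fix $u$, and suppose the numbers $n_j=n_u(\max\{\rho_j,\eps/2\})$ are finite. There is an agnostic learner with expected excess risk at most $\eps$ that uses $u+n_J$ unlabeled and $O(\Gamma^2/\eps^2)$ labeled examples.
\item[(b)] Given a realizable PAC learner and $\delta\in(0,1)$, let $n_J=n(\eps/2,\delta/2)$ and $n_j=\min\{n(\rho_j,\rho_j\delta/8),n_J\}$ for $j<J$. There is an $(\eps,\delta)$ agnostic PAC learner that uses $n_J$ unlabeled examples and
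\[
O\left(\frac{\Gamma^2+\log K\log(2/\delta)}{\eps^2}\right)
\]
labeled examples.
\end{enumerate}
\end{theorem}

We always have $\Gamma^2=O(n_J\log K)$, so part (b) implies \eqref{eq:hklm}, with the same unlabeled sample size as in \cite{HKLM}. For $K=2$ and $n(\rho,\delta)=O((d+\log(1/\delta))/\rho)$, it gives the optimal $O((d+\log(1/\delta))/\eps^2)$. The upper bounds in the table in the introduction follow from (a) by summing $\sqrt d\sum_{j\le J}2^{j(\beta/2-1)}\sqrt{\lambda_j}$, with constants depending on $\beta$. If $\eta=\min_{a\ne y}\ell(a,y)>0$, then realizable $\ell$-risk $\eta\rho$ implies distance at most $\rho$. So the theorem also accepts realizable learners for any loss satisfying the identity of indiscernibles.

\begin{algorithm}[\textsc{ChainedCover}]\label{alg:chain}
\textbf{Input:} learners $\A_1,\dots,\A_J$ on $n_1\le\dots\le n_J$ labeled examples, a sample size $m$, and $t_1,\dots,t_J\in(0,1/2]$. Let $n_0=0$.
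\begin{enumerate}
\item Draw unlabeled $x_1,\dots,x_{n_J}$. Draw, once and for all, the learners' random bits and a shared set of $u$ extra unlabeled examples. Draw an independent labeled sample $S_L$ of size $m$.
\item For each $z\in Y^{n_J}$, let $g^z_0$ be a fixed constant predictor, and for $j\ge1$ let $g_j^z=\A_j((x_i,z_i)_{i\le n_j})$. Put
\[
k_j(z)=\big|\{i:\ n_{j-1}<i\le n_j,\ z_i\ne g^z_{j-1}(x_i)\}\big|,\qquad
L_j(z)=\sum_{i=1}^j\big(\lambda_ik_i(z)+\rho_in_i\big).
\]
Let $q_j(z)$ be the fraction of $S_L$ on which $g_j^z$ and $g_{j-1}^z$ disagree.
\item \textbf{Return} $g_J^{\hat z}$, where $\hat z$ minimizes $\emp(g_J^z)+\pen(z)$. Here $\emp$ is the empirical risk on $S_L$, and
\[
\pen(z)=\sum_j\Big(t_jq_j(z)+\frac{L_j(z)}{mt_j}\Big).
\]
\end{enumerate}
\end{algorithm}

Fix $P$ and write $\err=\err_P$. Define
\[
\Delta_j(z)=(\err-\emp)(g_j^z)-(\err-\emp)(g_{j-1}^z),\qquad
Z_j=\max_z\Big(\Delta_j(z)-t_jq_j(z)-\frac{L_j(z)}{mt_j}\Big).
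\]
The next lemma assumes nothing about the learners $\A_j$.

\begin{lemma}\label{lem:oracle}
Conditioned on everything except $S_L$, we have $\E\,e^{mt_jZ_j}\le1$ for each $j$. Moreover, for every $z$,
\[
\err(g_J^{\hat z})\le\err(g_J^z)+\pen(z)+\sum_j\big(Z_j-\Delta_j(z)\big).
\]
\end{lemma}
\begin{proof}
The quantities $\Delta_j$, $q_j$ and $L_j$ depend only on the first $n_j$ coordinates of $z$. Fix the first $n_{j-1}$ coordinates. The sum of $e^{-\lambda_jk_j(z)}$ over the next $n_j-n_{j-1}$ coordinates is
\[
\big(1+(K-1)e^{-\lambda_j}\big)^{n_j-n_{j-1}}\le e^{\rho_jn_j}.
\]
By induction, $\sum_{z\in Y^{n_j}}e^{-L_j(z)}\le1$.

For fixed $z$, apply the first bound of Lemma \ref{lem:mgf} to each example $(x,y)$ of $S_L$, with
\begin{equation}\label{eq:WQ}
W=\ell(g_j^z(x),y)-\ell(g_{j-1}^z(x),y),\qquad Q=\one\{g_j^z(x)\ne g_{j-1}^z(x)\}.
\end{equation}
This gives $\E\exp\big(mt_j\Delta_j(z)-mt_j^2q_j(z)\big)\le1$. Bounding the maximum in $Z_j$ by a sum over $Y^{n_j}$ proves the first claim.

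For the second, let $\xi=(\err-\emp)(g^z_0)$, which does not depend on $z$. Then $(\err-\emp)(g_J^z)=\xi+\sum_j\Delta_j(z)$ for all $z$. By the definitions of $Z_j$ and $\hat z$,
\[
\err(g_J^{\hat z})\le\xi+\emp(g_J^{\hat z})+\pen(\hat z)+\sum_jZ_j\le\xi+\emp(g_J^z)+\pen(z)+\sum_jZ_j.
\]
Substitute $\xi+\emp(g_J^z)=\err(g_J^z)-\sum_j\Delta_j(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
Let $\A_j$ be the learner that defines $n_j$. In case (b) take $u=0$, and whenever $n_j=n_J$ take $\A_j=\A_J$ with the same random bits. Set $s_j=0$ in case (a), and $s_j=\ln(8/(\rho_j\delta))$ in case (b). Put
\[
B_j=\sum_{i=1}^j\lambda_i(\rho_in_i+s_i),\qquad G=\sum_{j=1}^J\sqrt{\rho_jB_j},\qquad m=\lceil(40G/\eps)^2\rceil,\qquad t_j=\sqrt{\frac{B_j}{m\rho_j}}.
\]
In case (a), an initial segment of levels may have $n_j=0$, and hence $B_j=0$. Their predictors do not depend on $z$. We omit these levels from all sums, and let the last of them play the role of $g_0^z$. If all levels are omitted, we output $g_J^z$ without using any labels, and \eqref{eq:triangle} finishes the proof.

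For the remaining levels,
\[
t_j\rho_j=\frac{B_j}{mt_j}=\sqrt{\frac{\rho_jB_j}m},\qquad 0<t_j\le\frac{G}{\rho_j\sqrt m}\le\frac{\eps}{40\rho_J}\le\frac1{10}.
\]
Since $\sum_{j\ge i}\sqrt{\rho_j}\le4\sqrt{\rho_i}$, subadditivity of the square root gives
\[
G\le4\Gamma+4\sum_i\sqrt{\rho_i\lambda_is_i}.
\]
In case (b), $\lambda_is_i\le(i+1)^2\ln K\ln(8/\delta)$, so the last sum is $O(\sqrt{\log K\log(2/\delta)})$. Rounding $m$ up costs only a constant factor, because $G\ge\rho_J>\eps/4$. Thus $m$ is as claimed.

Let $D=P_X\in\D$, and fix $h\in H$. We apply Lemma \ref{lem:oracle} with $z=(h(x_i))_{i\le n_J}$, and drop $z$ from the notation. The points counted by $k_j$ are independent of $g_{j-1}$. So, given $g_{j-1}$, the variable $k_j$ is binomial with at most $n_j$ trials and success probability $\dist_D(g_{j-1},h)$.

\emph{Case (a).} We have $\E\,\dist_D(g_{j-1},h)\le2\rho_j$ and $\E\,\dist_D(g_j,h)\le2\rho_j$. Hence $\E q_j\le4\rho_j$ and $\E L_j\le3B_j$, and so $\E\,\pen\le7G/\sqrt m\le\eps/2$. Also $\E\Delta_j=0$, and $\E Z_j\le0$ by Jensen's inequality. By \eqref{eq:triangle}, $\E\,\err(g_J)\le\err(h)+\eps/2$. Lemma \ref{lem:oracle} gives $\E\,\err(g_J^{\hat z})\le\err(h)+\eps$.

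\emph{Case (b).} Except with probability $\delta/2+\delta/8$, we have $\dist_D(g_j,h)\le\max\{\rho_j,\eps/2\}$ for all $j$. Call this event $\mathcal E$. For each $j$ and each of the following inequalities, the probability that $\mathcal E$ holds and the inequality fails is at most $e^{-s_j}$:
\[
k_j\le4\rho_jn_j+s_j,\qquad Z_j\le\frac{s_j}{mt_j},\qquad t_jq_j-\Delta_j\le13t_j\rho_j+\frac{s_j}{mt_j}.
\]
All three follow from Markov's inequality. For the first, $\E[e^{k_j}\mid g_{j-1}]\le e^{2(e-1)\rho_jn_j}$ whenever $\dist_D(g_{j-1},h)\le2\rho_j$. For the second, use Lemma \ref{lem:oracle}. For the third, condition on everything except $S_L$, and apply the second bound of Lemma \ref{lem:mgf} to \eqref{eq:WQ}, noting that $\E Q\le4\rho_j$ on $\mathcal E$.

Since $3\sum_je^{-s_j}\le3\delta/8$, the event $\mathcal E$ and all these inequalities hold with probability at least $1-\delta$. Then $L_j\le5B_j$. Also $s_j\le B_j$, so Lemma \ref{lem:oracle} and \eqref{eq:triangle} give
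\[
\err(g_J^{\hat z})\le\err(h)+\eps/2+20G/\sqrt m\le\err(h)+\eps.
\]

In both cases the algorithm does not depend on $h$, so we may let $\err(h)$ decrease to $\OPT$.
\end{proof}

Let $m_{\mathrm{rcn}}(\eps)$ be the least $m$ satisfying the hypothesis of Theorem \ref{thm:converse}. This is the sample complexity under random classification noise of known rate. The proof of the lower bound in Theorem \ref{thm:main} applies to $m_{\mathrm{rcn}}$ unchanged, which gives the following.

\begin{corollary}[Random Noise $\to$ Agnostic]\label{cor:rcn}
For every $(\D,X,H)$ and $0<\eps\le1/2$,
\[
m_{\mathrm{rcn}}(\eps)\le m(\eps)\le O\big(K\log^2(1/\eps)\log(K/\eps)\big)\cdot m_{\mathrm{rcn}}(\eps/2).
\]
\end{corollary}

\section{Four Tightness Examples}\label{sec:tight}

A \emph{profile} is a nondecreasing sequence of integers $\nu_1,\nu_2,\dots$ with $\nu_j\ge2^j$. We think of $\nu_j$ as the cost of realizable error $2^{-j}$. We show that each of our two bounds is attained for every profile. We then examine the roles of $K$ and $u$.

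\subsection{The Upper Bound}

\begin{theorem}\label{thm:tight}
For every $K\ge2$ and every profile, there is a class on a countable domain, with a single marginal, such that $n_0(2^{-j})\le160\nu_j$ for all $j\ge1$, and
\[
m(\eps)\ge\Omega\bigg(\frac1{\eps^2}\Big(\sum_{j\ge1:\ 2^{-j}>24\eps}2^{-j}\sqrt{\nu_j\lambda_j}\Big)^2\bigg)\qquad\text{for all }\eps>0.
\]
\end{theorem}

This matches Theorem \ref{thm:forward}(a) up to constant factors in the sample size and in $\eps$. As in the real-valued counterexample of \cite{HKLM}, clean labels carry information about the target that noise can erase. Here we do this at every scale.

\begin{proof}
Let $Y=\{0,\dots,K-1\}$. For $j\ge1$ put
\[
\theta_j=2^{-j/2-1},\qquad\kappa_j=\log_2\frac{K-1}{\theta_j},\qquad b_j=\lfloor2^{-j}\nu_j\kappa_j\rfloor.
\]
Then $\kappa_j\ge\max\{1,\lambda_j/2\}$, and so $b_j\ge2^{-j}\nu_j\lambda_j/4$. A hypothesis is indexed by arbitrary strings $\sigma_j\in\{0,1\}^{b_j}$, one for each $j$. The domain has a block for each $j$, made of two parts.
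\begin{itemize}
\item There are $b_j$ \emph{bit points} of equal mass, with total mass $\mu_j=2^{-j-1}$. They are labeled by the bits of $\sigma_j$.
\item The \emph{hint points} are the functions $\phi:\{0,1\}^{b_j}\to Y$, with total mass $2^{-j/2}/5$. A random hint point has independent values, each equal to $0$ with probability $1-\theta_j$ and otherwise uniform on $Y\setminus\{0\}$. Its label is $\phi(\sigma_j)$.
\end{itemize}
These masses sum to less than $1$. The rest lies on one extra point, labeled $0$.

\emph{Realizable learning.} In block $j$, if exactly one string is consistent with the observed hints, predict using that string. Otherwise predict $0$ on the whole block. An example is a hint from block $j$ with nonzero label with probability $\pi_j=2^{-j}/10$. So the block contributes no error in the first case, and at most $\mu_j+\pi_j=0.6\cdot2^{-j}$ in the second.

Take $n=160\nu_k$ examples, and let $j\le k$. By a Chernoff bound, there are at least $n\pi_j/2$ nonzero hints from block $j$, except with probability $e^{-n\pi_j/8}$. A fixed wrong string agrees with each of them independently with probability $2^{-\kappa_j}$. Since $b_j\le\kappa_jn\pi_j/4$, the second case has probability at most
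\[
e^{-n\pi_j/8}+2^{b_j-\kappa_jn\pi_j/2}\le2e^{-n\pi_j/8}\le2\exp(-2^{k-j+1}).
\]
The blocks $j>k$ contribute at most $0.6\cdot2^{-k}$ in total. The expected error is therefore at most
\[
0.6\cdot2^{-k}\Big(1+2\sum_{i\ge0}2^ie^{-2^{i+1}}\Big)<2^{-k}.
\]

\emph{Agnostic learning.} Consider a learner on $m$ examples, and choose all bits independently and uniformly. Give uniformly random labels to the hint points and the extra point, so that all predictors have the same error there. At a bit point of block $j$, show the true bit with probability $(1+\gamma_j)/2$ and the opposite bit otherwise, where
\[
\gamma_j=\tfrac13\min\Big\{1,\sqrt{b_j/(m\mu_j)}\Big\}.
\]

We use Assouad's argument. Flipping one bit in block $j$ changes the law of the sample by a Kullback--Leibler divergence of
\[
m\,\frac{\mu_j}{b_j}\,\gamma_j\ln\frac{1+\gamma_j}{1-\gamma_j}\le3m\frac{\mu_j}{b_j}\gamma_j^2\le\frac13.
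\]
By Pinsker's inequality, the total variation distance is below $1/2$. So the learner mispredicts that bit with probability at least $1/4$. Each misprediction adds at least $\gamma_j\mu_j/b_j$ to the excess error. If the expected excess error is at most $\eps$, then
\[
\eps\ge\frac1{12}\sum_j\min\Big\{\mu_j,\sqrt{\mu_jb_j/m}\Big\}.
\]
When $2^{-j}>24\eps$ we have $\mu_j/12>\eps$, so the $j$th minimum must equal its second argument. Sum over these $j$, and use $\mu_jb_j\ge4^{-j}\nu_j\lambda_j/8$.
\end{proof}

For $\nu_j=4^j$ we get $n_0(\rho)\le640/\rho^2$, and hence $M(\eps/2)=O(\eps^{-2})$. On the other hand, for $\eps\le1/100$,
\[
m(\eps)=\Omega\big(\eps^{-2}\log^2(1/\eps)\log(K/\eps)\big).
\]
So the factor in the upper bound of Theorem \ref{thm:main} is optimal. Taking $\nu_j=\lceil d2^{\beta j}\rceil$ proves the tightness of the table in the introduction.

HKLM ask about extending their method to infinitely many labels. In the distribution-family model, the dependence on $K$ rules this out.

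\begin{corollary}
There is a triple $(\D,X,H)$ with countably many labels such that, under classification loss, $n_0(\rho)\le320/\rho$ for all $\rho\in(0,1]$, but $m(\eps)=\infty$ for all $\eps<1/48$.
\end{corollary}
\begin{proof}
Place the classes for $\nu_j=2^j$ and $K=2,3,\dots$ on disjoint domains. Let $H$ be their product, and let $\D$ consist of their marginals. Any example reveals $K$, which gives the realizable bound. Theorem \ref{thm:tight} gives $m(\eps)=\Omega(\log K)$ for every $K$.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}
For every profile there is a binary triple $(\D,X,H)$ such that $n_u(2^{-j}/5)>\nu_j/2$ for all $u$ and $j$, and for all $\eps\le1/2$,
\[
m(\eps)=O\Big(\eps^{-2}\max_{j\ge1:\ 2^{-j}>\eps/2}4^{-j}\nu_j\Big)=O(M(\eps/10)).
\]
\end{proposition}
\begin{proof}
Let $\D=\{D_1,D_2,\dots\}$ have disjoint supports. The distribution $D_j$ spreads mass $2^{-j}$ evenly over $\lceil2^{-j}\nu_j\rceil$ light points, and puts the rest on one heavy point. Let $H$ contain all binary functions. With at most $\nu_j/2$ labeled examples from $D_j$, each light point is missed with probability at least $1/2$. A uniformly random target then forces expected error at least $2^{-j}/4$.

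For agnostic learning, predict the majority label at each point. The excess error at $x$ is at most the error of the empirical estimate of $P(x,1)-P(x,0)$. Its expectation is therefore at most $\sqrt{D_j(x)/m}$. The total expected excess error is at most $m^{-1/2}+\min\{2^{-j},\sqrt{2\cdot4^{-j}\nu_j/m}\}$. Since $\nu_1/4\ge1/2$, this gives the first bound on $m(\eps)$. The second follows by taking $\rho=2^{-j}/5$ in the definition of $M(\eps/10)$.
\end{proof}

\subsection{The Number of Labels}

The factor $1/K$ in the lower bound of Theorem \ref{thm:main} is necessary up to $\log K$.

\begin{proposition}
For every prime $K$ there is a class, with a single marginal, such that $m(\eps)=O\big(\frac{\log K}KM(\eps)\big)$ for all $\eps\le1/(5K)$.
\end{proposition}
\begin{proof}
Let $H$ be the linear forms on $\mathbb F_K^d$, where $d\ge K$, under the uniform marginal. With fewer than $d$ labeled examples, a test point lies outside their span with probability at least $1/2$. For a random target its label is then uniform. So $n_u(1/5)\ge d$, and $M(\eps)\ge d/(25\eps^2)$.

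For any $P$ with this marginal, let $\alpha(h)=1-\err_P(h)$. The vector-valued functions $x\mapsto(\one\{h(x)=a\}-1/K)_{a\in Y}$, for $h\in H$, are orthogonal in $L^2$ and have norm at most $1$. Their inner products with the conditional label distribution are $\alpha(h)-1/K$. Bessel's inequality gives $\sum_h(\alpha(h)-1/K)^2\le1$. So at most $K^2$ hypotheses have $\alpha(h)>2/K$.

Apply Hoeffding's inequality to these hypotheses, and Bernstein's inequality to the others, whose losses have variance at most $2/K$. Empirical risk minimization then has expected excess error
\[
O\bigg(\sqrt{\frac{\log K}m}+\sqrt{\frac{d\log K}{Km}}+\frac{d\log K}m\bigg).
\]
Hence $m(\eps)=O(d\log K/(K\eps^2))$.
\end{proof}

\subsection{Unlabeled Examples}

The lower bound would be false if we fixed $u=0$ in \eqref{eq:M}, because a realizable learner may spend most of its sample identifying the marginal. The example below is in the style of \cite{DKRZ}, with an identifying point as in \cite{HKLM}.

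\begin{proposition}
For every integer $N\ge1$ and $0<\eps\le1/2$, there is a binary triple $(\D,X,H)$ with $n_0(1/5)\ge N$ and $m(\eps)=O(N\log(1/\eps)+\eps^{-2})$.
\end{proposition}
\begin{proof}
Let $T$ be large. The domain consists of $\{0,1\}^T$ and a tag for each pair $(i,\sigma)\in[T]\times\{0,1\}^T$. The hypotheses $h_1,\dots,h_T$ are the coordinate functions, set to $0$ on tags. The marginal $D_{i,\sigma}$ outputs its own tag with probability $1/(2N)$. Otherwise it outputs a vector with independent coordinates, in which coordinate $i$ is uniform and each coordinate $j\ne i$ differs from $\sigma_j$ with probability $\eps/3$.

Except with probability $\eps/3$, the tag appears within $O(N\log(1/\eps))$ examples. Every hypothesis is then within $\eps/3$ of one of three known predictors: $h_i$, and the two that are constant on the cube and $0$ on tags. A further $O(\eps^{-2})$ examples suffice to choose among them with expected excess error $\eps/3$.

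For the realizable bound, choose $(i,\sigma)$ uniformly, and take the target $h_i$. With probability at least $1/2$, there is no tag among $N-1$ training points and one test point. Condition on this, and view the points as the rows of an $N\times T$ matrix. Column $i$ is a uniform vector $a$, which is also the vector of labels. The other columns are i.i.d.\ from a law $q$ of full support that does not depend on $T$.

Given $a$, the density of the matrix with respect to $q^{\otimes T}$ is the number of columns equal to $a$, divided by $Tq(a)$. Its variance is at most $1/(Tq(a))$. So, as $T\to\infty$, the matrix becomes independent of the labels in total variation. Every learner thus errs at the test point with overall probability at least $1/4-o(1)$.
\end{proof}

\section{General Loss Functions}\label{sec:loss}

In this section $\ell$ is any loss on a finite label space, and we use the definitions of \cite{HKLM}. A distribution $P$ with $P_X\in\D$ is \emph{realizable} if some $h\in H$ has zero $\ell$-risk. A class is \emph{realizably learnable} if, for all $\eps,\delta>0$, some finite sample size gives $\ell$-risk at most $\eps$ with probability $1-\delta$ on all realizable $P$. It is \emph{$c$-agnostically learnable} if the same holds with risk $c\cdot\OPT+\eps$ on all $P$ with $P_X\in\D$.

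Realizable learnability depends only on the zeros of $\ell$. Let $\mathcal Z(a)=\{y:\ell(a,y)=0\}$, which contains $a$. Write $a\preceq b$ if $\mathcal Z(a)\subseteq\mathcal Z(b)$, and let $\ell_b(y)=\min_{a\preceq b}\ell(a,y)$.

\begin{definition}
Let $c(\ell)$ be the least $c\ge1$ such that, for every $b\in Y$, there is a distribution $\mu_b$ on $Y$ with
\[
\E_{a\sim\mu_b}\,\ell(a,y)\le c\,\ell_b(y)\qquad\text{for all }y\in Y.
\]
\end{definition}

This is a linear program. It is feasible with $\mu_b$ a point mass at $b$, because $\ell_b(y)=0$ implies $\ell(b,y)=0$.

\begin{theorem}[The Exact Condition on the Loss]\label{thm:loss}
Every realizably learnable $(\D,X,H,\ell)$ is $c(\ell)$-agnostically learnable. For every $1\le c<c(\ell)$, there is a distribution-free class that is realizably learnable but not $c$-agnostically learnable. In particular, realizable and agnostic learnability under $\ell$ are equivalent for all classes if and only if $c(\ell)=1$.
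\end{theorem}
\begin{proof}
We may assume that $\ell$ is not identically zero. Let $\eta$ be its least positive value. Fix $P$ with $P_X\in\D$, and fix $h\in H$.

The distribution in which $x\sim P_X$ and $y$ is uniform on $\mathcal Z(h(x))$ is realizable. Under it, any $g$ has risk at least $(\eta/K)\Pr[h(x)\not\preceq g(x)]$. Let $n$ be the realizable sample size for risk $\eta\eps/(2K)$ and failure probability $\delta/2$. Run the realizable learner on all $K^n$ labelings of $n$ unlabeled examples. With probability at least $1-\delta/2$, some output $g$ satisfies $\Pr[h(x)\not\preceq g(x)]\le\eps/2$.

Choose a random map $\tau:Y\to Y$ with $\tau(b)\sim\mu_b$. Whenever $h(x)\preceq g(x)$, every label $y$ satisfies
\[
\E_\tau\,\ell(\tau(g(x)),y)\le c(\ell)\,\ell_{g(x)}(y)\le c(\ell)\,\ell(h(x),y).
\]
So some $\tau$ has $\err_P(\tau\circ g)\le c(\ell)\,\err_P(h)+\eps/2$. There are at most $K^{n+K}$ compositions of a map with an output. Empirical risk minimization over them, on $O(((n+K)\log K+\log(1/\delta))/\eps^2)$ fresh examples, loses at most a further $\eps/2$ with probability $1-\delta/2$. This proves the first claim.

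Now let $1\le c<c(\ell)$. For some $b$, no distribution $\mu_b$ satisfies the constraints with this $c$. By the minimax theorem, there are a distribution $\pi$ on $Y$ and a number $\zeta>0$ such that
\[
\E_{y\sim\pi}\big[\ell(a,y)-c\,\ell_b(y)\big]\ge\zeta\qquad\text{for all }a\in Y.
\]
Let $H$ consist of all functions from $\mathbb N$ to $\{a:a\preceq b\}$. The constant predictor $b$ has zero risk on every realizable distribution, so $H$ is realizably learnable.

Consider any learner on $m$ examples. Let the marginal be uniform on $[T]$, and label it by a function $f$ whose values are i.i.d.\ from $\pi$. The output $g$ satisfies
\[
\err_P(g)-c\cdot\OPT=\frac1T\sum_{x=1}^T\big[\ell(g(x),f(x))-c\,\ell_b(f(x))\big].
\]
Each term lies in $[-c,1]$. Given the sample and $g$, the terms at the unseen points are independent and have mean at least $\zeta$, and there are at least $T-m$ of them. By Hoeffding's inequality, the right side exceeds $\zeta/2$ with probability tending to $1$ as $T\to\infty$. So for some $T$ and $f$, the learner fails at accuracy $\zeta/2$ with probability greater than $1/2$.
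\end{proof}

If $\ell$ satisfies the identity of indiscernibles, then $a\preceq b$ only when $a=b$, so $c(\ell)=1$. We also have $c(\ell)=1$ for every $\{0,1\}$-valued loss, since then $\ell_b=\ell(b,\cdot)$. The counterexample of HKLM has $Y=\{0,1\}^2$. Up to scaling, its loss is $0$ when the first bits agree, $1$ when only the first bits differ, and $t>1$ when both bits differ. There the linear program gives the exact factor $c(\ell)=(1+t)/2$.

\begin{thebibliography}{99}\small
\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 2020.
\bibitem{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BI} G. Benedek and A. Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 1991.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
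\bibitem{Dud} R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1967.
\bibitem{DKRZ} R. Dudley, S. Kulkarni, T. Richardson, and O. Zeitouni. A metric entropy bound is not sufficient for learnability. \emph{IEEE Transactions on Information Theory}, 1994.
\bibitem{GH} C. Gentile and D. Helmbold. Improved lower bounds for learning from noisy examples: an information-theoretic approach. \emph{COLT}, 1998.
\bibitem{Han} S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 2016.
\bibitem{HMS} S. Hanneke, Q. Meng, and A. Shaeiri. Representation preserving multiclass agnostic to realizable reduction. \emph{ICML}, 2025.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. \emph{TheoretiCS}, 2024. arXiv:2111.04746.
\bibitem{KM} J. K\"orner and K. Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}, 1977.
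\bibitem{MP} A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem{MQZ} M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{Pab} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\bibitem{PW17} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, 2017.
\bibitem{PW20} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2020.
\bibitem{RST} V. Raman, U. Subedi, and A. Tewari. A characterization of multioutput learnability. arXiv:2301.02729, 2023.
\bibitem{Sim} H. U. Simon. General bounds on the number of examples needed for learning probabilistic concepts. \emph{Journal of Computer and System Sciences}, 1996.
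\bibitem{Tal} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 1994.
\bibitem{TTT} J. Trauger, T. Trauger, and A. Tewari. Characterizing the multiclass learnability of forgiving 0-1 loss functions. arXiv:2510.08382, 2025.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\bibitem{Zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{thebibliography}

\end{document}
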